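\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm2e}

\DeclareMathOperator*{\argmin}{argmin}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\g}{\hat{\mathbf{g}}}
\newcommand{\mK}{\mathcal{K}}
\newcommand{\mS}{\mathcal{S}}
\newcommand{\ball}{\mathcal{B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\reals}{\mathbb{R}}

\title{One Inequality for Regret and Oracle Complexity in\\ Projection-free Bandit Convex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Garber and Kretzu showed that their Block Bandit Conditional Gradient method has expected regret $O(T^{3/4})$ over $T$ rounds and makes $O(T)$ linear optimization calls in expectation. We give a short proof of this theorem, for the same algorithm and parameters and with smaller constants. The progress of all conditional gradient steps, summed over the whole run, telescopes into a linearized regret. One inequality therefore bounds both the regret and the number of calls, without any convergence analysis of the inner solver. The proof applies to every block size up to $\sqrt T$, so both rates hold even without blocks.
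\end{abstract}

\section{INTRODUCTION}

In bandit convex optimization a learner sees only the loss of the point it plays. A projection-free learner is further restricted to access the feasible set by minimizing linear functions over it. Each restriction alone allows regret $O(T^{3/4})$, as shown by Flaxman, Kalai and McMahan \cite{FKM} and by Hazan and Kale \cite{HK}, respectively. Under both restrictions, Chen, Zhang and Karbasi \cite{CZK} obtained $O(T^{4/5})$. Garber and Kretzu \cite{GK} then reached $O(T^{3/4})$ with $O(T)$ expected oracle calls. Their method splits the rounds into blocks, and in each block it approximates the regularized leader by warm-started conditional gradient (CG) steps.

The proof in \cite{GK} consists of two analyses. One bounds the regret. The other counts oracle calls block by block: it estimates the error of each warm start, and converts that error into a number of iterations through a case analysis of CG.

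We show that the second analysis can be dropped. Let $F_m$ be the objective in block $m$, so that $F_{m+1}(\x)=F_m(\x)+\eta\g_m^\top\x$ for a gradient estimate $\g_m$. The solver moves from $\x_{m-1}$ to $\x_m$, and $F_1(\x_0)=0$. Its total progress over $N$ blocks is therefore
\begin{equation}\label{eq:telescope}
\sum_{m=1}^N\big(F_m(\x_{m-1})-F_m(\x_m)\big)=\eta\sum_{m=1}^N\g_m^\top\x_m-F_{N+1}(\x_N).
\end{equation}
Every oracle call that does not stop the solver adds at least a fixed amount to the left side. The right side is a linearized regret, which the regret analysis already controls. Both parts of the theorem thus follow from one estimate, Lemma \ref{lem:main}, and that estimate is proved by completing a square. Apart from elementary convexity, the only result we quote is the one-point gradient identity of \cite{FKM}. Table \ref{tab} compares the available proofs.

The argument has two by-products. First, it allows any block size $K\le\sqrt T$. For $K=1$ it still gives $O(T)$ calls, whereas the estimates of \cite{GK} give $O(T^{5/4})$. Second, it counts the calls until the solver actually stops. Lemma 7 in the arXiv version of \cite{GK} bounds the time until the objective error is at most $\epsilon$, but the stopping rule tests the duality gap, which may still exceed $\epsilon$ at that time.

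\begin{table}[ht]
\centering\small
\caption{Proofs of $O(T^{3/4})$ bandit regret with $O(T)$ linear optimization calls.}\label{tab}
\medskip
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|l|l|}\hline
PROOF & ALGORITHM & WHAT IT NEEDS ABOUT CG\\\hline
\cite{GK} & Algorithm \ref{alg:main}, $K=\sqrt T$ & iteration bound and warm-start estimate\\\hline
\cite{WWTZ} & fixed number of CG steps per block & convergence rate of the objective\\\hline
\cite{GK22} & blocked infeasible projections & convergence rate of the duality gap\\\hline
This work & Algorithm \ref{alg:main}, any $K\le\sqrt T$ & decrease in a single step\\\hline
\end{tabular}
\end{table}

\subsection{Additional Related Work}

\textbf{Projection-free Methods:}
CG is due to Frank and Wolfe \cite{FW}; see also \cite{Jaggi} and the survey \cite{Survey}, which covers the method of \cite{GK}. Wan, Wang, Tu and Zhang \cite{WWTZ}, working in a distributed setting, replace the stopping rule by a fixed number of steps. Counting calls is then trivial, and the convergence theorem for CG enters the regret bound instead. Garber and Kretzu \cite{GK22} obtain adaptive regret with a different algorithm. For full information, Weibel, Gaillard, Koolen and Taylor \cite{WGKT} give a potential-based analysis of online Frank--Wolfe, found by semidefinite programming. Aggarwal \cite{Aggarwal} gives a short analysis of approximately projected gradient descent, in which the failed stopping tests of each solve are charged to the initial objective value of that solve. Each of \cite{WWTZ,GK22,WGKT,Aggarwal} concerns an algorithm other than the one studied here.

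\medskip\noindent\textbf{Sources of the Argument:}
The algorithm, its parameters and the second-moment bound in Lemma \ref{lem:moments} are from \cite{GK}. Comparing the iterates with the exact regularized leaders goes back to \cite{HK}. The summation in \eqref{eq:telescope} and the first step in the proof of Lemma \ref{lem:main} are familiar from analyses of follow-the-regularized-leader \cite{Shalev,McMahan}. That a large duality gap forces progress is standard, and it is used to count calls in \cite{BPZ,GK,Aggarwal}. Our contribution is to sum this progress across all solves and bound it by the regret inequality. We are not aware of an earlier use of this step.

\section{PRELIMINARIES}

\subsection{Bandit Convex Optimization And Assumptions}

The setting is that of \cite{GK}. Let $\ball^n$ and $\mS^n$ be the Euclidean unit ball and unit sphere of $\reals^n$. The feasible set $\mK$ is compact and convex, with $r\ball^n\subseteq\mK\subseteq R\ball^n$ for some $r,R>0$. Convex losses $f_1,\dots,f_T:\reals^n\to\reals$ are fixed in advance. On $\mK$ they satisfy $|f_t|\le M$ and have subgradients of norm at most $G$, so they are $G$-Lipschitz there. In round $t$ the learner plays $\y_t\in\mK$ and observes only $f_t(\y_t)$. Its expected regret is
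\[
\E[\mathcal R_T]=\E\sum_{t=1}^T\big(f_t(\y_t)-f_t(\x^*)\big),\qquad \x^*\in\argmin_{\x\in\mK}\sum_{t=1}^Tf_t(\x).
\]
We take $\sqrt T$ to be an integer, as the block size in \cite{GK} requires. The linear optimization oracle breaks ties by an arbitrary fixed rule.

\subsection{Additional Notation And Definitions}

For $0<\delta\le r$ put $\mK_\delta=(1-\delta/r)\mK$. Convexity gives $\mK_\delta+\delta\ball^n\subseteq\mK$. Linear optimization over $\mK_\delta$ costs one call to the oracle of $\mK$. The \emph{gap} of a point $\z\in\mK_\delta$ for a differentiable function $F$ is
\[
\max_{\x\in\mK_\delta}\nabla F(\z)^\top(\z-\x).
\]
A minimizer of $F$ over $\mK_\delta$ has gap $0$.

\subsection{Smoothed Loss Functions}

Let $\hat f_t(\x)$ be the average of $f_t$ over $\x+\delta\ball^n$. This function is convex and differentiable, and its gradient is the average over the same ball of $\nabla f_t$, which exists almost everywhere. Together with Jensen's inequality and the Lipschitz property, this gives
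\begin{equation}\label{eq:smooth}
\|\nabla\hat f_t(\x)\|\le G,\qquad f_t(\x)\le\hat f_t(\x)\le f_t(\x)+\delta G\qquad(\x\in\mK_\delta).
\end{equation}

\begin{lemma}[Flaxman, Kalai and McMahan \cite{FKM}]\label{lem:fkm}
If $\uu$ is uniform on $\mS^n$, then $\E\big[\frac n\delta f_t(\x+\delta\uu)\uu\big]=\nabla\hat f_t(\x)$.
\end{lemma}

\section{ALGORITHM AND ANALYSIS}

Algorithms \ref{alg:main} and \ref{alg:cg} restate the method of \cite{GK}. The rounds form $N=T/K$ consecutive blocks of length $K$. Block $m$ produces a gradient estimate $\g_m$, and the objectives are
\[
F_m(\x)=\eta\sum_{i<m}\g_i^\top\x+\|\x-\x_1\|^2,\qquad m=1,\dots,N+1.
\]
Block $m$ plays around $\x_{m-1}$, so $\x_m$ can be computed while that block is being played. All plays are feasible because $\mK_\delta+\delta\ball^n\subseteq\mK$.

\begin{algorithm}[ht]
\DontPrintSemicolon
\caption{Block Bandit Conditional Gradient Method \cite{GK}}\label{alg:main}
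choose any $\x_0=\x_1\in\mK_\delta$\;
\For{$m=1,\dots,N$}{
 if $m>1$, let $\x_m$ be the output of Algorithm \ref{alg:cg} for $F_m$, started at $\z_1=\x_{m-1}$\;
 in each round $t$ of block $m$, draw a fresh uniform $\uu_t\in\mS^n$ and play $\y_t=\x_{m-1}+\delta\uu_t$\;
 $\g_m\gets\sum_{t\text{ in block }m}\frac n\delta f_t(\y_t)\uu_t$\;
}
\end{algorithm}

\begin{algorithm}[ht]
\DontPrintSemicolon
\caption{Conditional gradient, stopped at gap $\epsilon$}\label{alg:cg}
\For{$\tau=1,2,\dots$}{
 call the oracle to get $\vv_\tau\in\argmin_{\vv\in\mK_\delta}\nabla F_m(\z_\tau)^\top\vv$\;
 \lIf{$\nabla F_m(\z_\tau)^\top(\z_\tau-\vv_\tau)\le\epsilon$}{\Return $\z_\tau$}
 $\z_{\tau+1}\gets$ the minimizer of $F_m$ on the segment $[\z_\tau,\vv_\tau]$\;
}
\end{algorithm}

Let $L_m$ be the number of oracle calls in block $m$, including the call at which Algorithm \ref{alg:cg} returns. In particular, $L_1=0$.

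\begin{theorem}[Main theorem]\label{thm:main}
Let $c>0$ satisfy $cT^{-1/4}\le r$, and write $a=\frac{cG}{nM}$. Run Algorithm \ref{alg:main} with
\[
\eta=\frac{2cR}{nM}T^{-3/4},\qquad\delta=cT^{-1/4},\qquad\epsilon=16R^2T^{-1/2},
\]
and any block size $K\le\sqrt T$ that divides $T$. Then
\begin{align}
\E[\mathcal R_T]&\le\Big(2cG+\frac{cRG}{r}+4GR+\frac32\,\frac{cG^2R}{nM}+3\,\frac{RnM}{c}\Big)T^{3/4},\label{eq:regret}\\
\E\sum_{m=1}^NL_m&\le\frac TK-1+\Big(\frac18+\frac a2+\frac{3a^2}{16}\Big)T.\label{eq:calls}
\end{align}
For $K=\sqrt T$, the right side of \eqref{eq:calls} is at most $\big(\frac38+\frac a2+\frac{3a^2}{16}\big)T$.

In particular, if $(\frac{nM}{Gr})^2\le T$, one may take $c=\sqrt{nMr/G}$. Then $a=\sqrt{Gr/(nM)}$ and
\[
\E[\mathcal R_T]\le\Big(6\frac Rr\sqrt{nMrG}+4GR+\frac32GR\sqrt{\frac{rG}{nM}}\Big)T^{3/4}.
\]
\end{theorem}

Theorem 1 of \cite{GK} is the case $K=\sqrt T$ with larger constants. Its two regret bounds have coefficients $(3,1,6,4,4)$ and $(8,6,4)$ where ours have $(2,1,4,\frac32,3)$ and $(6,4,\frac32)$, and its oracle bound is $(\frac34+\frac a2+\frac{a^2}4)T$. The closing remark deals with an apparent misprint in its special case.

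\subsection{Analysis}

Let $\x_m^*$ minimize $F_m$ over $\mK_\delta$, and let $\E_m$ denote expectation conditioned on the blocks before $m$. These blocks determine $\x_{m-1}$, $\x_m$ and $\x_m^*$. Put $q_m=\eta^2\|\g_m\|^2/4$ and $q_0=0$.

\begin{lemma}\label{lem:moments}
For every block $m$, $\|\E_m\g_m\|\le KG$ and $\E q_m\le(1+a^2)R^2/N$.
\end{lemma}

\begin{proof}
Given the earlier blocks, $\g_m$ is a sum of $K$ independent vectors of norm at most $nM/\delta$. Their means have norm at most $G$, by Lemma \ref{lem:fkm} and \eqref{eq:smooth}. This proves the first claim. Since variances add and $K\le\sqrt T$,
\[
\E q_m\le\frac{\eta^2}4\Big(K\frac{n^2M^2}{\delta^2}+K^2G^2\Big)=\frac{R^2}{N}\Big(1+\frac{a^2K}{\sqrt T}\Big)\le\frac{(1+a^2)R^2}{N}.\qedhere
\]
\end{proof}

The next lemma gives both parts of the theorem. Its first case bounds the regret, and its second case bounds the number of calls.

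\begin{lemma}\label{lem:main}
Let $\p_m=\x_{m-1}$ for all $m$, or let $\p_m=\x_m$ for all $m$. In both cases
\[
\E\Big[\eta\sum_{m=1}^N\g_m^\top\p_m-\min_{\mK_\delta}F_{N+1}\Big]\le(2+8a+3a^2)R^2.
\]
\end{lemma}

\begin{proof}
The quadratic $F_m$ has the exact expansion
\begin{equation}\label{eq:expand}
F_m(\x)=F_m(\z)+\nabla F_m(\z)^\top(\x-\z)+\|\x-\z\|^2.
\end{equation}
Hence, if $\z$ has gap at most $\gamma$ for $F_m$, then every $\x\in\mK_\delta$ satisfies
\begin{align}
F_m(\z)-F_m(\x)&\le\gamma-\|\z-\x\|^2,\label{eq:now}\\
F_{m+1}(\z)-F_{m+1}(\x)&\le\gamma-\|\z-\x\|^2+\eta\g_m^\top(\z-\x)\le\gamma+q_m,\label{eq:next}
\end{align}
where the last step completes the square. We may take $(\z,\gamma)=(\x_m^*,0)$. We may also take $(\z,\gamma)=(\x_m,\epsilon)$, by the stopping rule when $m>1$ and because $\x_1=\x_1^*$ when $m=1$.

First, \eqref{eq:next} at $\z=\x_m^*$ gives $\eta\g_m^\top\x_m^*+F_m(\x_m^*)-F_{m+1}(\x_{m+1}^*)\le q_m$. Since $F_1(\x_1^*)=0$, summing gives
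\begin{equation}\label{eq:leader}
\eta\sum_{m=1}^N\g_m^\top\x_m^*-\min_{\mK_\delta}F_{N+1}\le\sum_{m=1}^Nq_m.
\end{equation}

Second, $\p_m$ is close to $\x_m^*$:
\[
\|\p_m-\x_m^*\|^2\le F_m(\p_m)-F_m(\x_m^*)\le\epsilon+q_{m-1}.
\]
The left inequality is \eqref{eq:now} at $\z=\x_m^*$. The right one follows from \eqref{eq:now} if $\p_m=\x_m$, and from \eqref{eq:next} with index $m-1$ if $\p_m=\x_{m-1}$. For $m=1$ it is trivial, as $\p_1=\x_1^*$. By Jensen's inequality, Lemma \ref{lem:moments} and $N\ge\sqrt T$, it follows that $\E\|\p_m-\x_m^*\|\le(4+\sqrt{1+a^2})RT^{-1/4}$. The vector $\p_m-\x_m^*$ is determined before block $m$, so we may replace $\g_m$ by $\E_m\g_m$ to get
\begin{equation}\label{eq:error}
\E\Big[\eta\sum_{m=1}^N\g_m^\top(\p_m-\x_m^*)\Big]\le\eta KG\sum_{m=1}^N\E\|\p_m-\x_m^*\|\le2a\big(4+\sqrt{1+a^2}\big)R^2.
\end{equation}
Add \eqref{eq:error} to the expectation of \eqref{eq:leader}, and use $\sum_m\E q_m\le(1+a^2)R^2$ and $2a\sqrt{1+a^2}\le1+2a^2$.
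\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
\emph{Oracle calls.} If $T=1$, no call is made. Otherwise $\sigma=2/\sqrt T\le1$. Whenever Algorithm \ref{alg:cg} does not return, its line search does at least as well as the point $\z_\tau+\sigma(\vv_\tau-\z_\tau)$. By \eqref{eq:expand} and $\|\vv_\tau-\z_\tau\|\le2R$,
\begin{equation}\label{eq:step}
F_m(\z_\tau)-F_m(\z_{\tau+1})\ge\sigma\epsilon-4R^2\sigma^2=\frac{16R^2}{T}.
\end{equation}
In particular every solve terminates, since $F_m$ is bounded below. Block $m\ge2$ takes $L_m-1$ such steps, and $\x_0=\x_1$. The identity \eqref{eq:telescope} therefore gives
\[
\frac{16R^2}{T}\sum_{m=2}^N(L_m-1)\le\sum_{m=1}^N\big(F_m(\x_{m-1})-F_m(\x_m)\big)\le\eta\sum_{m=1}^N\g_m^\top\x_m-\min_{\mK_\delta}F_{N+1}.
\]
Lemma \ref{lem:main} with $\p_m=\x_m$ proves \eqref{eq:calls}.

\emph{Regret.} Let $\tilde\x=(1-\delta/r)\x^*\in\mK_\delta$, so that $\|\tilde\x-\x^*\|\le\delta R/r$. For a round $t$ of block $m$, the Lipschitz property, \eqref{eq:smooth} and the convexity of $\hat f_t$ give
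\[
f_t(\y_t)-f_t(\x^*)-\Big(2+\frac Rr\Big)\delta G\le\hat f_t(\x_{m-1})-\hat f_t(\tilde\x)\le\nabla\hat f_t(\x_{m-1})^\top(\x_{m-1}-\tilde\x).
\]
By Lemma \ref{lem:fkm}, these gradients sum over the block to $\E_m\g_m$. Also,
\[
\eta\sum_{m=1}^N\g_m^\top\tilde\x=F_{N+1}(\tilde\x)-\|\tilde\x-\x_1\|^2\ge\min_{\mK_\delta}F_{N+1}-4R^2.
\]
Lemma \ref{lem:main} with $\p_m=\x_{m-1}$ now yields
\[
\E[\mathcal R_T]-\Big(2+\frac Rr\Big)\delta GT\le\E\sum_{m=1}^N\g_m^\top(\x_{m-1}-\tilde\x)\le\frac{(6+8a+3a^2)R^2}{\eta}.
\]
Substituting $\delta$, $\eta$ and $a$ gives \eqref{eq:regret}.

\emph{Special cases.} For $K=\sqrt T$, use $\sqrt T-1\le T/4$. For $c=\sqrt{nMr/G}$, the condition $cT^{-1/4}\le r$ is equivalent to $(\frac{nM}{Gr})^2\le T$, and $cG\le cRG/r=RnM/c=\frac Rr\sqrt{nMrG}$.
\end{proof}

\begin{remark}
For $c=\sqrt{nMr/G}$ and $K=\sqrt T$, the oracle bound in the arXiv version of \cite{GK} is printed as $(\frac34+\frac a2+\frac a4)T$, although substitution in its general bound gives $\frac{a^2}4$ as the last term. This appears to be a misprint, but the printed bound is also true.

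For $a\le2$ it follows from Theorem \ref{thm:main}, because $\frac{3a^2}{16}\le\frac a4+\frac14$. For $a>2$ it suffices to show $L_m\le2K$, since then $\sum_mL_m\le2T$. We may assume $K\ge2$, and we use the classical CG recursion \cite{FW,Jaggi}. Put $h_\tau=F_m(\z_\tau)-F_m(\x_m^*)$. The gap of $\z_\tau$ is at least $h_\tau$, so \eqref{eq:expand} gives $h_{\tau+1}\le(1-s)h_\tau+4R^2s^2$ for all $s\in[0,1]$. Induction with $s=2/(\tau+1)$ gives $h_\tau\le16R^2/(\tau+1)$ for $\tau\ge2$. If iteration $K$ is reached, then $h_K<16R^2/K$, and by \eqref{eq:step} fewer than $K$ further steps are possible.
\end{remark}

\end{document}
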